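\documentclass[11pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\noindent{\it Proof: }}{\hspace*{\fill}$\blacksquare$\par\medskip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Convergence Proof for Range-based UAV Circumnavigation, with a Correction to the Range-only Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A UAV \emph{circumnavigates} a target when it settles on a circle of prescribed radius $r_d$ around it. For a constant-speed UAV and a stationary target, Cao (2014) gave a switching controller that uses range and range rate, and a range-only version in which a sliding-mode estimator supplies the rate. We give a short proof that the first controller converges from every initial state, over the whole stated gain range $k>1/r_d$. One Lyapunov function, valid in both modes and at every bearing, makes the three geometric lemmas of the original argument unnecessary. The theorem on the range-only version cannot be proved as stated: we show that it fails for some of the gains it admits. We prove a corrected version, for arbitrary initial states of the UAV and the estimator, under explicit lower bounds on two estimator gains and with one radius corrected in the reset rule. The gains of Cao's simulation meet these bounds.
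\end{abstract}

\section{Introduction}

An unmanned aerial vehicle (UAV) that cannot hover can keep watch on a target by flying in a circle around it. When GPS is unavailable, the vehicle may know neither its own position nor that of the target, and it has to find the circle from the distance between them.

Shames \emph{et al.}~\cite{Shames} solved this circumnavigation problem for an agent that knows its own position. Matveev \emph{et al.}~\cite{Matveev} used only range and range rate, for a vehicle that starts far enough from the target. Cao \emph{et al.}~\cite{CMCK} allowed any initial state by steering toward a tangent of a circle about the target, and flying straight inside that circle. Cao~\cite{Cao} stated two global convergence theorems for a bounded controller of this kind.\footnote{All statements and numbers quoted from~\cite{Cao} refer to the arXiv text. We have not compared it with the journal version.} In \cite[Theorem~3.2]{Cao} the range rate is measured. In \cite[Theorem~4.3]{Cao} it comes from a sliding-mode estimator of the type studied by Moreno and Osorio~\cite{MO}. The proof of the first theorem shows, in three lemmas with several cases, that the UAV enters the circle at most once and that its bearing $\theta$ eventually stays in $[0,\pi]$. Only then does it apply a Lyapunov function, which is a function of the range $r$ minus $\sin\theta$.

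Later work has changed the controller. Dong \emph{et al.}~\cite{Dong} combined a PD-like law with a related estimator, for large initial range. Bhati \emph{et al.}~\cite{Bhati} added a safety constraint, building on the Lyapunov function of~\cite{Cao} with $\theta\in(0,\pi)$. The closest in method to the present paper is Singh and Jain~\cite{SJ}. Working in vehicle-fixed coordinates, which they attribute to earlier work, they design a continuous controller that converges from almost all states in an annulus. When expanded, their Lyapunov function is a function of $r$ minus a multiple of $r\sin\theta$. That form is therefore not new. Our observation is that a function of this form fits the switching controller of~\cite{Cao} exactly, on the whole state space.

We proceed in two steps. First, we use this function to prove \cite[Theorem~3.2]{Cao} at full strength, without following the UAV through the circle or confining its bearing. The only tool is Barbalat's lemma. Second, we turn to \cite[Theorem~4.3]{Cao}. Here a proof at full strength is impossible, because the statement is false. We prove its conclusion under different gain conditions, given in~\eqref{eq:gains}, after correcting a radius in the reset rule. The control law and the differential equations of the estimator are unchanged. No result of~\cite{Cao} is assumed.

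Section~\ref{sec:problem} fixes the model. Sections~\ref{sec:rate} and~\ref{sec:only} carry out the two steps. Section~\ref{sec:examples} checks the new conditions on the example of~\cite{Cao} and gives the counterexample to the old ones. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Statement}\label{sec:problem}

The UAV has position $[x,y]^T$, heading $\psi$ and constant speed $V>0$, and is steered by its turn rate $\omega$:
\begin{equation}\label{eq:uav}
\dot x=V\cos\psi,\qquad \dot y=V\sin\psi,\qquad \dot\psi=\omega .
\end{equation}
The target is at rest at $[x_T,y_T]^T$, at distance $r$ from the UAV. The bearing $\theta\in[0,2\pi)$ is the counterclockwise angle from the direction of the target to the heading. For $r>0$,
\begin{equation}\label{eq:polar}
\dot r=-V\cos\theta,\qquad \dot\theta=\omega+\frac{V\sin\theta}{r}.
\end{equation}
Given $r_d>0$, the goal is $r\to r_d$ and $\theta\to\pi/2$.

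We mostly use $u=r\cos\theta$ and $h=r\sin\theta$, that is,
\begin{align*}
u&=(x_T-x)\cos\psi+(y_T-y)\sin\psi,\\
h&=(x_T-x)\sin\psi-(y_T-y)\cos\psi .
\end{align*}
These variables are regular even at $r=0$, and~\eqref{eq:uav} gives
\begin{equation}\label{eq:body}
\dot u=-V-\omega h,\qquad \dot h=\omega u .
\end{equation}

A \emph{solution} is defined on $[0,\infty)$, is locally absolutely continuous, and satisfies its equations almost everywhere, with $\sgn 0$ allowed any value in $[-1,1]$. The estimator of Section~\ref{sec:only} may also jump at its resets, finitely often in bounded time. As in~\cite{Cao}, the convergence theorems concern the behavior of solutions and not their existence. They hold for every solution, so uniqueness is not needed.

\section{The Controller with Measured Range and Range Rate}\label{sec:rate}

Let $k>1/r_d$ and $r_a=\sqrt{r_d^2-1/k^2}$. Write $C_a$ for the circle of radius $r_a$ about the target. The UAV is \emph{inside} if $r<r_a$ and \emph{outside} otherwise. The controller of~\cite{Cao} is
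\begin{equation}\label{eq:ctrl}
\omega=\begin{cases}
k\left[V\cos\left(\pi-\sin^{-1}\frac{r_a}{r}\right)-\dot r\right],& r\ge r_a,\\
0,& r<r_a .
\end{cases}
\end{equation}
Outside, put $\ell(r)=\sqrt{r^2-r_a^2}$ and $\chi(r)=kV/r$. Inside, put $\ell=\chi=0$. The cosine in~\eqref{eq:ctrl} equals $-\ell/r$, so in both modes
\begin{equation}\label{eq:ctrl2}
\omega=\chi\,(u-\ell),\qquad |\omega|\le 2kV .
\end{equation}

We need the following known form of Barbalat's lemma (see, e.g.,~\cite{MS}).

\begin{lemma}\label{lem:barbalat}
Let $f$ be locally absolutely continuous, with a finite limit as $t\to\infty$. If $\dot f=g_1+g_2$, where $g_1$ is uniformly continuous and $g_2\to0$, then $g_1\to0$.
\end{lemma}
\begin{pf}
For each $\tau>0$, the mean of $g_1$ over $[t,t+\tau]$ tends to $0$. For small $\tau$ this mean is close to $g_1(t)$, uniformly in $t$.
\end{pf}

The main result of this section is \cite[Theorem~3.2]{Cao}.

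\begin{theorem}\label{th:rate}
Let $k>1/r_d$ and $r_a=\sqrt{r_d^2-1/k^2}$. Every solution of~\eqref{eq:uav} under~\eqref{eq:ctrl} satisfies $r\to r_d$ and $\theta\to\pi/2$ as $t\to\infty$.
\end{theorem}
\begin{pf}
Let
\[
H=k\int_0^r\ell(s)\,ds-h .
\]
Since $k\ell\dot r=-\chi\ell u$, equations~\eqref{eq:body} and~\eqref{eq:ctrl2} give
\begin{equation}\label{eq:Hdot}
\dot H=-\chi\ell u-\chi(u-\ell)u=-\chi u^2\le0 .
\end{equation}
Because $|h|\le r$ and $\ell(r)\to\infty$, the function $H$ is bounded below and tends to infinity with $r$. Hence $r$ is bounded and $\int_0^\infty\chi u^2\,dt<\infty$. By~\eqref{eq:body}, $u$ and $h$ are bounded and Lipschitz in $t$.

Next,
\[
\frac{d}{dt}\,\frac{u^3}{3}=-Vu^2-h(u-\ell)\,\chi u^2 .
\]
The last term is integrable and $u^3$ is bounded, so $\int_0^\infty u^2\,dt<\infty$. Lemma~\ref{lem:barbalat} with $f=\int_0^t u^2$ gives $u\to0$.

Finally,
\[
\dot u=(\chi\ell h-V)-\chi h u .
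\]
The last term tends to $0$. The product $\chi\ell$ is continuous in $r$, because $\ell(r_a)=0$, so the term in parentheses is uniformly continuous in $t$. By Lemma~\ref{lem:barbalat} with $f=u$ it tends to $0$, which means that
\[
k\,\ell(r)\sin\theta\to1 .
\]
Thus $r>r_a$ and $\sin\theta>0$ for large $t$. Then $\cos\theta=u/r\to0$ gives $\theta\to\pi/2$. It follows that $\ell\to1/k$, so $r^2\to r_a^2+1/k^2=r_d^2$.
\end{pf}

\begin{remark}
The Lyapunov estimate in~\cite{Cao} uses $k\ge1/r$ for $r\ge r_a$. This follows from $k\ge1/r_a$ but not from $k>1/r_d$. The identity~\eqref{eq:Hdot} needs no such inequality.
\end{remark}

\section{The Controller with Measured Range and Estimated Range Rate}\label{sec:only}

The range-only controller of~\cite{Cao} is~\eqref{eq:ctrl} with $\dot r$ replaced by an estimate $\hat x_2$:
\begin{equation}\label{eq:ctrlhat}
\widehat\omega=\begin{cases}
-k\left[V\ell(r)/r+\hat x_2\right],& r\ge r_a,\\
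0,& r<r_a .
\end{cases}
\end{equation}
Outside, the estimator obeys
\begin{equation}\label{eq:est}
\begin{aligned}
\dot{\hat x}_1&=\hat x_2+k_1|r-\hat x_1|^{1/2}\sgn(r-\hat x_1),\\
\dot{\hat x}_2&=k_2\sgn(r-\hat x_1)+k_3(r-\hat x_1).
\end{aligned}
\end{equation}
Inside, it is frozen. If the UAV enters $C_a$ at time $t_e$ (or starts inside at that time) and next leaves at $t_x$, the estimator is reset to
\begin{equation}\label{eq:reset}
\hat x_1(t_x)=2r_a-\hat x_1(t_e),\quad \hat x_2(t_x)=-\hat x_2(t_e).
\end{equation}

\begin{remark}
In~\cite{Cao} the reset is printed with $2r_d$, and the proof there takes $r(t_x)=r_d$. The range at exit is $r_a$, so~\eqref{eq:reset} is the rule that has the intended effect of negating both estimation errors.
\end{remark}

The hypotheses of \cite[Theorem~4.3]{Cao} are $k>1/r_a$, $k_1>0$, $k_3>0$ and
\begin{equation}\label{eq:old}
k_2>\max\Big\{1+\tfrac{V^4(2k+1/r_a)^2}{k_1},\ \tfrac{k^2V^2}{2}+2kV\Big\}.
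\end{equation}
Proposition~\ref{pr:counter} shows that they do not suffice. With $B=V^2(3k+1/r_a)$, we assume instead
\begin{equation}\label{eq:gains}
\begin{gathered}
k_1>V\sqrt{12k},\qquad k_3\ge0,\\
k_2>\max\Big\{\frac{k_1^2}{4},\ \frac{k_1^2}{8}+\frac{2B^2}{k_1^2-12kV^2}\Big\}.
\end{gathered}
\end{equation}
As in~\eqref{eq:old}, the bound on $k_2$ depends neither on $k_3$ nor on the initial state.

The difficulty is that a large estimation error makes the UAV turn fast, so $\ddot r$ has no a priori bound. The next lemma overcomes this by using $|\dot r|\le V$. In it, $e$, $z$ and $p$ stand for $\dot r$, $\hat x_2$ and $r-\hat x_1$.

\begin{lemma}\label{lem:est}
Assume~\eqref{eq:gains}. Let $p,z,e$ be locally absolutely continuous on $[0,\infty)$, put $m=k_1|p|^{1/2}\sgn p$, and suppose that almost everywhere
\begin{gather}
\dot p=e-z-m,\qquad \dot z=k_2\sgn p+k_3p,\label{eq:pz}\\
|e|\le V,\quad |\dot e|\le V^2\big(\tfrac{3k}{2}+\tfrac1{r_a}\big)+kV|e-z|.\label{eq:e}
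\end{gather}
Then $p=0$ and $z=e$ from some finite time on.
\end{lemma}
\begin{pf}
Put $a=2k_2/k_1^2-\frac14$, so that $a>\frac14$, and let
\begin{gather*}
G(m)=am^2+k_3m^4/k_1^4,\\
w=z+m/2,\qquad v=e-w .
\end{gather*}
Where $p\ne0$, put $\lambda=k_1^2/(4|m|)$. Then $\dot m=2\lambda\dot p$ and $\dot z=\lambda(G'(m)+m/2)$, so
\[
\dot m=\lambda(2v-m),\qquad \dot w=\lambda\,(G'(m)+v).
\]
We use the two functions
\[
U=G(m)+w^2,\qquad W=G(m)+v^2 .
\]
The function $p$ is $C^1$, and $\dot p=v$ at its zeros. At such a zero, $v\neq0$ if $U>V^2$ or $W>0$. In either case the zero is isolated, so the inequalities below can be integrated across it.

\emph{Step 1: eventually $|m|\le3V$.} Since $G$ and the square are convex and even,
\begin{align*}
\dot U&=\lambda\left[G'(m)(2e-m)+2w(e-w)\right]\\
&\le\lambda\left[G(2e)-G(m)+e^2-w^2\right]\\
&\le\lambda\left[G(2V)+V^2-U\right].
\end{align*}
Moreover $G(3V)-G(2V)\ge5aV^2>V^2$. So while $U\ge G(3V)$, the function $U$ decreases. This keeps $m$ bounded, and hence keeps $\lambda$ and the rate of decrease away from zero. Thus from some time on $G(m)\le U\le G(3V)$, and $|m|\le3V$.

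\emph{Step 2: $W$ reaches zero.} From that time on, \eqref{eq:e} and $e-z=v+m/2$ give $|\dot e|\le B+kV|v|$. We have
\[
\dot W=-\lambda\left[mG'(m)+2v^2\right]+2v\dot e
\]
and $mG'(m)\ge2G(m)$, so
\[
2|m|\dot W\le-k_1^2W+4B|mv|+12kV^2v^2 .
\]
By~\eqref{eq:gains}, $ak_1^2\,(k_1^2-12kV^2)>4B^2$. This discriminant condition shows that the last two terms sum to at most $\kappa(am^2+v^2)\le\kappa W$ for some $\kappa\in(0,k_1^2)$. Since $|m|\le\sqrt{W/a}$, we obtain
\[
\dot W\le-\tfrac12(k_1^2-\kappa)\sqrt{aW}
\]
while $W>0$. Hence $W$ reaches zero in finite time and stays there. Then $m=v=0$, that is, $p=0$ and $z=e$.
\end{pf}

\begin{remark}
The variable $|p|^{1/2}\sgn p$ is that of~\cite{MO}, and $W$ differs by $m^2/2$ from the Moreno--Osorio function used in~\cite{Cao}. Step~1 has no counterpart in~\cite{Cao}. There the growth of $\dot e$ is absorbed by a term $-\xi^TQ_2\xi$ in \cite[eq.~(13)]{Cao}, but differentiation along this estimator does not produce that term.
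\end{remark}

We can now prove the corrected range-only theorem. The idea of deleting the time spent inside is taken from~\cite{Cao}.

\begin{theorem}\label{th:only}
Let $k>1/r_d$ and $r_a=\sqrt{r_d^2-1/k^2}$, and assume~\eqref{eq:gains}. Every solution of~\eqref{eq:uav} under \eqref{eq:ctrlhat}--\eqref{eq:reset}, whatever the initial states of the UAV and the estimator, satisfies $r\to r_d$ and $\theta\to\pi/2$ as $t\to\infty$.
\end{theorem}
\begin{pf}
A UAV that starts inside flies straight until it leaves, so we may assume that it starts outside. Let $\sigma(t)=\pm1$ change sign at each reset, and put
\[
p=\sigma(r-\hat x_1),\qquad z=\sigma\hat x_2,\qquad e=\sigma\dot r .
\]
Each passage through $C_a$ is a chord, so $r(t_x)=r(t_e)=r_a$ and $\dot r(t_x)=-\dot r(t_e)$. By~\eqref{eq:reset}, each of $p,z,e$ has the same value at $t_x$ as at $t_e$. Delete the passages from the time axis. This leaves locally absolutely continuous functions on $[0,S)$, where $S$ is the total time spent outside. They satisfy~\eqref{eq:pz}, because those equations are odd in $(p,z,e)$. They also satisfy~\eqref{eq:e}, because outside
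\[
\ddot r=V\sin\theta\Big[kV\Big(\cos\theta-\frac{\ell}{r}\Big)+\frac{V\sin\theta}{r}+k(\dot r-\hat x_2)\Big]
\]
and $|\sin\theta\cos\theta|\le\frac12$.

Suppose that $S<\infty$. Then $r\le r(0)+VS$. Also $z$ is bounded, since the right side of~\eqref{eq:pz} grows at most linearly. So $\widehat\omega h$ is integrable over the original time axis, and~\eqref{eq:body} gives $u\to-\infty$. This contradicts $|u|\le r$.

Hence $S=\infty$, and Lemma~\ref{lem:est} shows that after a finite time $\hat x_2=\dot r$ whenever the UAV is outside. From then on \eqref{eq:ctrlhat} coincides with~\eqref{eq:ctrl}, and Theorem~\ref{th:rate} applies.
\end{pf}

\section{Examples}\label{sec:examples}

The first example is the simulation in~\cite{Cao}, where $r_d=10$, $k=0.2$, $V=1$ and $(k_1,k_2,k_3)=(2,1.2,0.1)$. Here $12kV^2=2.4<k_1^2$ and $B<0.72$. The two bounds on $k_2$ in~\eqref{eq:gains} are $1$ and $0.5+2B^2/1.6<1.15$. So Theorem~\ref{th:only} covers these gains, and it still does if $k_3$ is given any other nonnegative value.

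The second example is not needed for the proofs above. It shows that the hypotheses of \cite[Theorem~4.3]{Cao} had to be changed, because the estimator and the heading can sustain a fast oscillation together.

\begin{proposition}\label{pr:counter}
Let $k=V=1$ and $r_d=\sqrt5$, so that $r_a=2$. There is a $k_1>0$ with the following property. For every $k_2>0$ and all sufficiently large $k_3$, the system \eqref{eq:uav}, \eqref{eq:ctrlhat}, \eqref{eq:est} has a solution whose range stays in a compact subinterval of $(r_a,r_d)$.
\end{proposition}

Since $k>1/r_a$, taking $k_2$ as in~\eqref{eq:old} contradicts \cite[Theorem~4.3]{Cao}. The solution never enters $C_a$, so the form of the reset plays no role.

\medskip
\begin{pf}
We use the classical method of averaging \cite[Ch.~10]{Khalil}, and give the details because the equations are not smooth. Let $k_3=\varepsilon^{-2}$, $p=r-\hat x_1$ and $m=k_1|p|^{1/2}\sgn p$. Introduce $A>0$, $\varphi$ and $\beta$ by
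\[
p=A\sin\varphi,\quad \varepsilon\hat x_2=-A\cos\varphi,\quad \theta=\beta+p,
\]
and put $X=[r,\beta,A]^T$. For $X$ in a compact subset of $\{r>r_a,\ A>0\}$, equations \eqref{eq:polar}, \eqref{eq:ctrlhat} and~\eqref{eq:est} become
\begin{equation}\label{eq:fast}
\dot X=F(X,\varphi)+O(\varepsilon),\qquad \dot\varphi=\varepsilon^{-1}+O(1),
\end{equation}
where
\[
F=\begin{bmatrix}
-\cos\theta\\
(\sin\theta-\ell(r))/r+\cos\theta+m\\
-(\cos\theta+m)\sin\varphi
\end{bmatrix}.
\]
Both $F$ and $\partial F/\partial X$ are continuous, since $m$ is $\sqrt A$ times a continuous function of $\varphi$.

The means over $\varphi$ of $\cos(A\sin\varphi)$ and $\sin(A\sin\varphi)\sin\varphi$ are the Bessel functions $J_0(A)$ and $J_1(A)$. Let $\mu$ be the mean of $|\sin\varphi|^{3/2}$. The mean of $F$ is then
\[
\bar F=\begin{bmatrix}
-J_0(A)\cos\beta\\
(J_0(A)\sin\beta-\ell(r))/r+J_0(A)\cos\beta\\
J_1(A)\sin\beta-\mu k_1\sqrt A
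\end{bmatrix}.
\]
Write $j_i=J_i(2)$. The alternating series $j_0=\frac14-\frac1{36}+\cdots$ and $j_1=1-\frac12+\frac1{12}-\cdots$ give $0<j_0<\frac14$ and $j_1>\frac12$. Choose
\[
k_1=\frac{j_1}{\mu\sqrt2}\approx0.73,\qquad r_*=\sqrt{r_a^2+j_0^2}.
\]
Then $r_a<r_*<r_d$, and $\bar F$ vanishes at $X_*=[r_*,\pi/2,2]^T$. Using $J_0'=-J_1$ and $J_1'(2)=j_0-j_1/2$, its Jacobian there is
\[
\begin{bmatrix}
0&j_0&0\\
-1/j_0&-j_0&-j_1/r_*\\
0&0&j_0-\frac34j_1
\end{bmatrix}.
\]
The characteristic polynomial is $(s^2+j_0s+1)(s+\frac34j_1-j_0)$, so this matrix is Hurwitz.

Take a closed ball $N$ about $X_*$ on which $r_a<r<r_d$ and $A>0$. A quadratic Lyapunov function for the Jacobian gives a solid ellipsoid $E$ about $X_*$, in the interior of $N$, on whose boundary $\bar F$ points strictly inward. The function
\[
R(X,\varphi)=\int_0^\varphi\big[F(X,s)-\bar F(X)\big]\,ds
\]
is $C^1$ and periodic in $\varphi$. Put $Y=X-\varepsilon R(X,\varphi)$. As long as $X\in N$, \eqref{eq:fast} gives
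\[
Y=X+O(\varepsilon),\qquad \dot Y=\bar F(Y)+O(\varepsilon).
\]
Start from $X=X_*$ and $\varphi=\pi/2$, so that $\hat x_1=r_*-2$ and $\hat x_2=0$. For small $\varepsilon$, $Y$ starts in $E$ and cannot leave it, so $X$ never reaches the boundary of $N$. Since $\dot\varphi>0$, the surface $p=0$ is crossed transversally. The solution therefore continues for all time, with $X\in N$.
\end{pf}

\section{Conclusion and Future Work}\label{sec:conclusion}

With measured range rate and $k>1/r_d$, global convergence of Cao's controller follows from the identity $\dot H=-\chi u^2$ and Barbalat's lemma. With range alone, convergence can fail under the gain conditions of~\cite{Cao}, and it holds under~\eqref{eq:gains} with the reset~\eqref{eq:reset}.

We do not claim that~\eqref{eq:gains} is necessary. For $k=V=1$ and $r_a=2$, a sufficient lower bound on $k_2$ that is independent of $k_3$ exists when $k_1>\sqrt{12}$, and none exists at the value $k_1\approx0.73$ of Proposition~\ref{pr:counter}. The values in between are not settled here. Neither is the case of large $k_1$ with $k_2\le k_1^2/4$.

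\end{document}
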